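# A short proof of global convergence for the IR hybrid conjugate gradient method under the strong Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Abdullahi and Ahmad (2017) for their hybrid conjugate gradient coefficient $\beta_k^{IR}$. The theorem states that $\liminf_{k\to\infty}\|g_k\|=0$ under the strong Wolfe line search with any $0<\delta<\sigma<1$, provided the level set is bounded and the gradient is Lipschitz continuous near it. The denominator of $\beta_k^{IR}$ is a maximum of two terms, and we bound it below by their average. This controls each search direction by the last two gradients, so no case analysis or recurrence for the directions is needed. Under the same assumptions, the proof shows that $\|g_k\|\le\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations. A variant gives convergence, without a rate, for every continuously differentiable function with a bounded level set.

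**Keywords:** Unconstrained optimization, hybrid conjugate gradient method, sufficient descent, strong Wolfe line search, global convergence

## INTRODUCTION

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, $g=\nabla f$, and $\|\cdot\|$ is the Euclidean norm. A conjugate gradient (CG) method for the problem

$$\min\{f(x):x\in\mathbb R^n\} \tag{1}$$

moves from a point $x_0$ according to

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1), \tag{3}$$

where $g_k=g(x_k)$. We require the step-length $\alpha_k>0$ to satisfy the strong Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{4}$$

$$|g(x_k+\alpha_kd_k)^Td_k|\le\sigma|g_k^Td_k|, \tag{5}$$

with fixed $0<\delta<\sigma<1$.

Methods of this form differ in the coefficient $\beta_k$. Abdullahi and Ahmad (2017) introduced the hybrid

$$\beta_k^{IR}=\frac{\nu_k}{D_k}, \tag{6}$$

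whose numerator and denominator are

$$\begin{aligned}\nu_k&=\|g_k\|^2-\max\Big\{0,\ \frac{\|g_k\|}{\|g_{k-1}\|}\,g_k^Tg_{k-1}\Big\},\\ D_k&=\max\big\{d_{k-1}^T(d_{k-1}-g_k),\ d_{k-1}^T(g_k-g_{k-1})\big\}.\end{aligned} \tag{7}$$

Depending on where the two maxima are attained, it equals one of the coefficients in Table 1.

**Table 1** The four branches of $\beta_k^{IR}$

| Branch | Sign of $g_k^Tg_{k-1}$ | $D_k$ | Reference |
|---|---|---|---|
| DY | $\le0$ | $d_{k-1}^T(g_k-g_{k-1})$ | Dai and Yuan (1999) |
| YWH | $>0$ | $d_{k-1}^T(g_k-g_{k-1})$ | Shengwei et al. (2007) |
| RAMI | $>0$ | $d_{k-1}^T(d_{k-1}-g_k)$ | Rivaie et al. (2016) |
| New | $\le0$ | $d_{k-1}^T(d_{k-1}-g_k)$ | Abdullahi and Ahmad (2017) |

Their main theorem is that $\liminf_{k\to\infty}\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous near it. (Their printed form of Eq. (4) omits $f(x_k)$. We use the standard condition, which they name.) Their proof examines the four branches twice and then applies the argument of Dai and Yuan (1999).

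The shortest earlier route that we know avoids the branches. Under the Wolfe conditions, $0\le\beta_k^{IR}\le\beta_k^{DY}$, and Dai and Yuan (2001) proved convergence for a class that includes all such coefficients, even with the weak Wolfe conditions. So the theorem also follows from their work. Written out for this case, the argument first establishes descent and the bound $\beta_k\le g_k^Td_k/g_{k-1}^Td_{k-1}$. It then squares Eq. (3) and completes a square to obtain

$$\frac{\|d_k\|^2}{(g_k^Td_k)^2}\le\frac{\|d_{k-1}\|^2}{(g_{k-1}^Td_{k-1})^2}+\frac1{\|g_k\|^2}. \tag{8}$$

Finally, it sums Eq. (8), supposes the gradients stay away from zero, and sets the divergence of the harmonic series against the condition of Zoutendijk (1970). Read quantitatively, this gives $\min_{k<K}\|g_k\|^2=O(1/\log K)$. The recent analysis of Lucambio Pérez and Prudente (2026) for vector optimization also uses a recurrence, the harmonic series and the Zoutendijk condition.

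A second line of work begins with Rivaie et al. (2012), who placed $\|d_{k-1}\|^2$ in the denominator. Yousif (2020) and Yousif et al. (2022) treated coefficients bounded by a multiple of $\|g_k\|^2/\|d_{k-1}\|^2$, under the strong Wolfe conditions with $\sigma$ sufficiently small. The idea of letting the denominator absorb the length of the previous direction comes from that work.

Our proof rests on one observation: *the term $g_k^Td_{k-1}$ cancels when the two entries of $D_k$ are added.* Averaging them and applying the triangle inequality to Eq. (3) then bounds $\|d_k\|$ in terms of $g_k$ and $g_{k-1}$ alone, for every $\sigma<1$. This replaces Eq. (8), its summation and the harmonic series, and it improves $O(1/\log K)$ to $O(1/K)$. The other two ingredients are standard and are proved in full below. They are sufficient descent for DY-type coefficients under the strong Wolfe conditions (Dai and Yuan, 1999), and the estimate for the decrease in one Wolfe step (Wolfe, 1969; Zoutendijk, 1970).

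Section 2 states the algorithm and proves the only lemma. Section 3 proves the theorem and two supplements, and Section 4 concludes. The method is unchanged, so we report no numerical experiments.

## ALGORITHM AND ITS SUFFICIENT DESCENT PROPERTY

**Algorithm 1**

1. Choose $x_0\in\mathbb R^n$, $0<\delta<\sigma<1$ and $\varepsilon\ge0$. Put $k=0$.
2. Stop if $\|g_k\|\le\varepsilon$.
3. Form $d_k$ by Eq. (3), with $\beta_k=\beta_k^{IR}$ when $k\ge1$.
4. Find $\alpha_k>0$ satisfying Eq. (4) and Eq. (5).
5. Form $x_{k+1}$ by Eq. (2), increase $k$ by one and return to Step 2.

We consider only indices at which the algorithm does not stop, so $g_k\ne0$. Write

$$p_k=-g_k^Td_k.$$

By the Cauchy–Schwarz inequality, the numerator in Eq. (6) satisfies

$$0\le\nu_k\le\|g_k\|^2. \tag{9}$$

This is the only property of $\nu_k$ that we use.

**Lemma 1.** *The directions of Algorithm 1 are well defined and satisfy*

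$$p_k\ge\tfrac12\|g_k\|^2\qquad(k\ge0), \tag{10}$$

$$\|d_k\|\le\|g_k\|+\sqrt2\,\frac{\|g_k\|^2}{\|g_{k-1}\|}\qquad(k\ge1). \tag{11}$$

**Proof.** We have $p_0=\|g_0\|^2$. Let $k\ge1$ and suppose that Eq. (10) holds at $k-1$. In particular, $p_{k-1}>0$ and $d_{k-1}\neq0$. With $a=g_k^Td_{k-1}$,

$$D_k=\max\{\|d_{k-1}\|^2-a,\ \ p_{k-1}+a\}.$$

A maximum is at least the average, and the arithmetic mean is at least the geometric mean. Hence

$$D_k\ge\frac{\|d_{k-1}\|^2+p_{k-1}}2\ge\|d_{k-1}\|\sqrt{p_{k-1}}\ge\frac{\|d_{k-1}\|\,\|g_{k-1}\|}{\sqrt2}>0. \tag{12}$$

Also $a\le p_{k-1}$ by Eq. (5), so

$$D_k\ge p_{k-1}+a\ge2a. \tag{13}$$

Thus $\beta_k$ is defined, and Eq. (9) gives $\beta_k\ge0$ and $\beta_kD_k\le\|g_k\|^2$. Multiplying Eq. (12) and Eq. (13) by $\beta_k$ yields

$$\beta_k\|d_{k-1}\|\le\sqrt2\,\frac{\|g_k\|^2}{\|g_{k-1}\|},\qquad \beta_ka\le\tfrac12\|g_k\|^2 .$$

By Eq. (3), $\|d_k\|\le\|g_k\|+\beta_k\|d_{k-1}\|$ and $p_k=\|g_k\|^2-\beta_ka$. Eq. (11) and Eq. (10) follow. ∎

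**Remark.** The abstract of Abdullahi and Ahmad (2017) asserts sufficient descent for any line search, while their Lemma 1 states only $g_k^Td_k<0$. A uniform constant as in Eq. (10) does require a condition on the step. For $f(x)=x^2/2$, $x_0=-1$ and $\alpha_0=1+t$ with $t>0$, one finds $p_1/\|g_1\|^2=1/(1+t)$, which tends to zero as $t\to\infty$.

## GLOBAL CONVERGENCE

The hypotheses are those of Abdullahi and Ahmad (2017).

**Assumption 1.**

I. The set $M=\{x\in\mathbb R^n:f(x)\le f(x_0)\}$ is bounded.

II. There are a neighborhood $N$ of $M$ and a constant $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in N$.

Under part I, $M$ is compact, so $f$ has a finite minimum $f_*$. By Eq. (4) and Eq. (10), the values $f(x_k)$ decrease and every iterate lies in $M$. Step 4 can always be carried out, because a strong Wolfe step exists along any descent direction of a continuously differentiable function that is bounded below (Nocedal and Wright, 2006, Lemma 3.1). Set

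$$m_0=\|g_0\|,\qquad m_k=\min\{\|g_{k-1}\|,\|g_k\|\}\quad(k\ge1),\qquad c=\frac{\delta(1-\sigma)}{25L}.$$

**Theorem 1.** *Suppose that Assumption 1 holds and that Algorithm 1 generates an infinite sequence. Then $\sum_{k\ge0}m_k^2\le(f(x_0)-f_*)/c$. In particular,*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{14}$$

**Proof.** By Lemma 1 and the equality $\|d_0\|=\|g_0\|$, every $k\ge0$ satisfies

$$\|d_k\|\le(1+\sqrt2)\frac{\|g_k\|^2}{m_k}\le\frac{5p_k}{m_k}. \tag{15}$$

Using Eq. (5), the Lipschitz condition and Eq. (15) in turn,

$$(1-\sigma)p_k\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2\le\frac{25L\alpha_kp_k^2}{m_k^2}.$$

Therefore $\alpha_kp_k\ge(1-\sigma)m_k^2/(25L)$, and Eq. (4) gives

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_kp_k\ge c\,m_k^2. \tag{16}$$

Summing over $k$ proves the first claim. Hence $m_k\to0$, which implies Eq. (14). ∎

This completes the proof of the theorem of Abdullahi and Ahmad. The next two results are supplements.

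**Corollary 1.** *Under Assumption 1, if Algorithm 1 completes $K\ge1$ iterations, then*

$$\min_{0\le k<K}\|g_k\|^2\le\frac{25L\,(f(x_0)-f_*)}{\delta(1-\sigma)\,K}. \tag{17}$$

*For $\varepsilon>0$, the algorithm therefore stops after at most $(f(x_0)-f_*)/(c\,\varepsilon^2)$ iterations.*

**Proof.** The derivation of Eq. (16) applies to each completed iteration. Sum it over $0\le k<K$ and use $m_k\ge\min_{0\le j<K}\|g_j\|$ to get Eq. (17). If $K$ iterations are completed, the left side of Eq. (17) exceeds $\varepsilon^2$, which bounds $K$. ∎

The Lipschitz condition can be dropped if no rate is wanted. We replace it by uniform continuity, in the classical way (Wolfe, 1969).

**Theorem 2.** *Suppose that $f$ is continuously differentiable, that $M$ is bounded, and that Algorithm 1 generates an infinite sequence. Then $m_k\to0$, and so Eq. (14) holds.*

**Proof.** Eq. (15) does not use the Lipschitz condition. Combining it with Eq. (4) and with Eq. (5) gives, respectively,

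$$f(x_k)-f(x_{k+1})\ge\frac{\delta m_k}5\|x_{k+1}-x_k\|,\qquad \|g_{k+1}-g_k\|\ge\frac{(1-\sigma)p_k}{\|d_k\|}\ge\frac{(1-\sigma)m_k}5 .$$

Suppose that $m_k\ge\eta>0$ along a subsequence. Since $f(x_k)$ converges, the first inequality forces $\|x_{k+1}-x_k\|\to0$ along that subsequence. As $g$ is uniformly continuous on the compact set $M$, we also have $\|g_{k+1}-g_k\|\to0$ along it. This contradicts the second inequality. ∎

## CONCLUSION

Under the strong Wolfe conditions, convergence of the IR method follows from two lower bounds on its denominator. Eq. (12) limits the length of the direction, and Eq. (13) gives sufficient descent. Under Assumption 1, each iteration then lowers $f$ by a fixed multiple of $m_k^2$. This proves the theorem of Abdullahi and Ahmad (2017) for all $0<\delta<\sigma<1$, together with an $O(\varepsilon^{-2})$ iteration bound.

The proofs hold for any numerator satisfying Eq. (9). They depend on both entries of $D_k$ and on the upper bound in Eq. (5). The longer argument of Dai and Yuan therefore remains the one to use for the pure DY method or for the weak Wolfe line search.

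## REFERENCES

Abdullahi, I., Ahmad, R. 2017. Global convergence analysis of a new hybrid conjugate gradient method for unconstrained optimization problems. *Malaysian Journal of Fundamental and Applied Sciences*.

Dai, Y. H., Yuan, Y. 1999. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM Journal on Optimization, 10*, 177-182.

Dai, Y. H., Yuan, Y. 2001. An efficient hybrid conjugate gradient method for unconstrained optimization. *Annals of Operations Research, 103*, 33-47.

Lucambio Pérez, L. R., Prudente, L. F. 2026. On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617.

Nocedal, J., Wright, S. J. 2006. *Numerical Optimization*, 2nd edition. Springer, New York.

Rivaie, M., Abashar, A., Mamat, M., Mohd, I. 2016. The convergence properties of a new type of conjugate gradient methods. As cited in Abdullahi and Ahmad (2017).

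Rivaie, M., Mamat, M., June, L. W., Mohd, I. 2012. A new class of nonlinear conjugate gradient coefficients with global convergence properties. *Applied Mathematics and Computation, 218*, 11323-11332.

Shengwei, Y., Wei, Z., Huang, H. 2007. A note about WYL's conjugate gradient method and its applications. *Applied Mathematics and Computation, 191*, 381-388.

Wolfe, P. 1969. Convergence conditions for ascent methods. *SIAM Review, 11*, 226-235.

Yousif, O. O. O. 2020. The convergence properties of RMIL+ conjugate gradient method under the strong Wolfe line search. *Applied Mathematics and Computation, 367*, 124777.

Yousif, O. O. O., Mohammed, M. A. Y., Saleh, M. A., Elbashir, M. K. 2022. A criterion for the global convergence of conjugate gradient methods under strong Wolfe line search. *Journal of King Saud University – Science, 34*(8), 102281.

Zoutendijk, G. 1970. Nonlinear programming, computational methods. In J. Abadie (Ed.), *Integer and Nonlinear Programming*, 37-86. North-Holland, Amsterdam.
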